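# The Number of Passes Needed by Stochastic Gradient Methods with Universal Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Rosasco proved that the multi-pass stochastic gradient method for least squares attains the optimal rate $m^{-2\zeta/(2\zeta+\gamma)}$ with a step-size that depends on neither the regularity $\zeta$ nor the capacity $\gamma$. Their method needs $m^{1/(2\zeta+\gamma)}$ passes over the $m$ data points. We determine how far this count can be reduced. For non-increasing step-sizes its exponent is optimal, however the iterates are averaged. For general schedules, $\Theta(\log m)$ passes are necessary and sufficient, and with $P\le\log m$ passes the best rate is $(\log m/(Pm))^{2\zeta/(2\zeta+\gamma)}$. Between these extremes we find the exact exponent for every fixed number of step-size restarts. The lower bounds allow arbitrary mini-batch sizes and a stopping rule that knows the true risk.

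## 1 Introduction

The computational cost of a learning algorithm includes the cost of tuning it. Stochastic gradient methods (SGM) with early stopping are appealing in this respect, because one run produces estimators at many levels of regularization. This advantage requires a step-size that can be fixed before the difficulty of the problem is known.

Most optimal bounds for SGM tune the step-size to the regularity of the target (Ying and Pontil, 2008; Dieuleveut and Bach, 2016). Lin and Rosasco (2017) showed that multiple passes make this unnecessary. The universal step-size $1/m$ gives optimal rates whenever $2\zeta+\gamma>1$, and only the stopping time has to be tuned. The price is $m^{1/(2\zeta+\gamma)}$ passes, as many as batch gradient descent needs. They suggested that larger steps and averaging might lower this cost. Later work reached a single pass, by tail-averaging (Mücke et al., 2019) or by step-size decay (Li et al., 2026), but with a step-size or batch size that again depends on $\zeta$ and $\gamma$.

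We ask how many passes are needed if universality is kept, and give three answers.

1. Among non-increasing schedules, the exponent of Lin and Rosasco cannot be improved, even by averaging.
2. A schedule that decays within each pass and doubles from one pass to the next needs $O(\log m)$ passes. Every universal schedule needs $\Omega(\log m)$.
3. With $K$ monotone pieces the cost is a power of $m$, which we compute with and without averaging. Without averaging it stays polynomial for all $K=o(\log m)$.

Thus multiple passes are necessary for adaptation even on problems that a tuned method solves in one pass.

The main difficulty is to exclude every way of combining the iterates, including extrapolation with large signed weights. We do this through an exact identity between the noise sensitivity of a combination and the divided differences of its spectral filter.

Section 2 describes the setting and Section 3 states and discusses the results. Section 4 collects tools. Sections 5 and 6 contain the upper and lower estimates, which Section 7 combines.

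**Notation.** We write $[T]=\{1,\dots,T\}$. The constants $c,C>0$, and those hidden in $\lesssim$, may change from line to line. They never depend on $m$, the schedule or the distribution. The same holds for the threshold in "$m$ large".

## 2 Learning with SGM

### 2.1 Learning Problems

Let $H$ be a separable infinite-dimensional Hilbert space and $\rho$ a distribution on $H\times\mathbb R$ with marginal $\rho_X$. We observe an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Let $\mathcal S:H\to L^2(\rho_X)$ send $\omega$ to $\langle\omega,\cdot\rangle$, and let $f_H$ be the projection of $\mathbb E[y|x]$ onto the closure of the range of $\mathcal S$. The excess risk for the square loss is
$$\mathcal R(\omega)=\|\mathcal S\omega-f_H\|_\rho^2 .$$

### 2.2 Stochastic Gradient Method

A *schedule* is a deterministic sequence of step-sizes $\eta_t\in\,]0,1]$ and batch sizes $b_t\in\mathbb N$, $t\in[T]$. It may depend on $m$.

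**Algorithm 1.** Start from $\omega_0=0$ and set
$$\omega_t=\omega_{t-1}-\frac{\eta_t}{b_t}\sum_{j\in \mathbf J_t}(\langle\omega_{t-1},x_j\rangle-y_j)x_j ,$$
where $\mathbf J_t$ consists of $b_t$ fresh independent uniform draws from $[m]$.

We put
$$h_t=\eta_t/b_t,\qquad s_t=\sum_{k\le t}\eta_k,\qquad N=\sum_{t\le T}b_t .$$
We call $s_t$ the *clock* and $N/m$ the number of *passes*. The schedule *has $K$ pieces* if $[T]$ splits into at most $K$ intervals on each of which $h_t$ is non-increasing. All schedules in Lin and Rosasco (2017) have one piece.

A *readout* is a combination $\omega^w=\sum_t w_t\omega_t$ with arbitrary $w\in\mathbb R^T$. Single iterates, tail averages and exponential moving averages are readouts.

## 3 Main Results with Discussions

### 3.1 Assumptions

For $\zeta>0$ and $\gamma\in\,]0,1]$, let $\mathcal P(\zeta,\gamma)$ be the set of distributions satisfying the following conditions, where $\mathcal L=\mathcal S\mathcal S^*$.

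**Assumption 1.** Almost surely $\|x\|\le1$, $|y|\le1$ and $|f_H(x)|\le1$.

**Assumption 2.** $\|\mathcal L^{-\zeta}f_H\|_\rho\le1$.

**Assumption 3.** $\operatorname{tr}(\mathcal L(\mathcal L+\lambda)^{-1})\le\lambda^{-\gamma}$ for all $\lambda>0$.

These are the conditions of Lin and Rosasco (2017, Section 3.2), with the constants set to one. We write
$$a=a(\zeta)=\frac1{2\zeta+\gamma},\qquad r_m(\zeta)=m^{-2\zeta a}=m^{\gamma a-1}.$$
Here $r_m$ is the usual minimax rate (Caponnetto and De Vito, 2007).

Except in Theorem 1, Section 5 and Appendix A, we fix $\gamma\in\,]0,1[$ and an interval $I=[\zeta_1,\zeta_2]$ with $\zeta_1<\zeta_2$ and $2\zeta_1+\gamma>1$. Constants may depend on $\gamma$ and $I$. We put $a_-=a(\zeta_2)$ and $a_+=a(\zeta_1)$, so that $0<a_-<a_+<1$.

### 3.2 Optimal Number of Passes: Simplified Version

A family of schedules, one for each $m$, is *universal on $I$* if
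$$\mathbb E\min_t\mathcal R(\omega_t)\lesssim r_m(\zeta)\qquad\text{for all }\zeta\in I,\ \rho\in\mathcal P(\zeta,\gamma).$$
It is *universal with averaging* if this holds with the minimum taken over a deterministic set of polynomially many readouts, which may depend on $\rho$. Define
$$\pi_K=(1-\gamma)\,\frac{a_+-\gamma^Ka_-}{1-\gamma^K}.$$

**Corollary 1.** The least number of passes of a universal family is as follows.

| Schedules | Without averaging | With averaging |
|---|---|---|
| Non-increasing | $m^{a_+-\gamma a_-+o(1)}$ | $m^{a_+-a_-+o(1)}$ |
| $K$ pieces, $K$ fixed | $m^{\pi_K+o(1)}$ | $m^{(a_+-a_-)/K+o(1)}$ |
| $K\to\infty$, $K=o(\log m)$ | $m^{(1-\gamma)a_++o(1)}$ | $m^{o(1)}$ |
| Arbitrary | $\Theta(\log m)$ | $\Theta(\log m)$ |

The corollary follows from Theorems 1–4 below. As $\zeta_2\to\infty$ we have $a_-\to0$, so both exponents in the first row tend to $1/(2\zeta_1+\gamma)$. This is the exponent of Lin and Rosasco for their universal step-size. The exponent $(1-\gamma)a_+$ in the third row is the one they obtain for a tuned constant step-size.

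### 3.3 Main Results for Arbitrary Schedules

Let $\Phi(r)=e^{2-2/r}$ on $]0,1]$ and $\Phi(0)=0$. The *doubling schedule* with cycle length $n\le m$ runs through cycles $k=1,2,\dots$ as long as $2^k\le n/(27\log^2m)$. Cycle $k$ has $T_k\ge2^k$ steps of batch size $n/T_k$, for instance $T_k=n$. Its step-sizes are, in order,
$$2^{k-1}\Big[\Phi\Big(\frac i{T_k}\Big)-\Phi\Big(\frac{i-1}{T_k}\Big)\Big],\qquad i=T_k,\dots,1 .$$
Let $\tilde\omega_k$ be the iterate at the end of cycle $k$.

**Theorem 1.** Let $\zeta>0$, $\gamma\in\,]0,1]$, $\rho\in\mathcal P(\zeta,\gamma)$ and $m\ge3$. For every cycle $k$,
$$\mathbb E\,\mathcal R(\tilde\omega_k)\le C\big(2^{-2\zeta k}+2^{\gamma k}/n\big),$$
where $C$ depends only on $\gamma$ and an upper bound for $\zeta$.

Suppose $2\zeta+\gamma>1$ and $m$ is large. With $n=m$, the rate $r_m(\zeta)$ is reached after $\lceil a\log_2m\rceil$ passes. Appendix A shows that hold-out validation finds a suitable pass. If only $P\in[1,\log m]$ passes are available, the choice $n=\lfloor Pm/\log_2m\rfloor$ gives the rate $(\log m/(Pm))^{2\zeta a}$.

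Our lower bounds for readouts have the form
$$\mathbb P\Big\{\min_{w\in\mathcal W}\mathcal R(\omega^w)\ge r\Big\}\ge1-\frac1m\quad\text{for every }\mathcal W\subset\mathbb R^T\text{ with }|\mathcal W|\le\exp(m^c). \tag{1}$$
The set $\mathcal W$ is deterministic and may depend on $\rho$. Because the minimum is inside the probability, (1) covers any data-dependent choice of stopping time and averaging window.

**Theorem 2.** For each $\delta>0$ there is $c>0$ such that the following holds for $m$ large. Let $1\le P\le\log m$ and take any schedule with at most $P$ passes. For all $\zeta\in I$ outside a set of Lebesgue measure at most $\delta$, some $\rho\in\mathcal P(\zeta,\gamma)$ satisfies (1) with
$$r=c\Big(\frac{\log m}{Pm}\Big)^{\frac{2\zeta}{2\zeta+\gamma}} .$$

The doubling schedule is therefore optimal, up to a constant, for every such budget $P$.

### 3.4 Main Results for Piecewise Monotone Schedules

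**Theorem 3** (with averaging)**.** Let $m$ be large.

1) For every $K$, some schedule with $K$ pieces and $O(Km^{(a_+-a_-)/K})$ passes has, for each $\zeta\in I$, a tail average with expected excess risk $O(r_m(\zeta))$ on $\mathcal P(\zeta,\gamma)$.

2) Fix $K$ and $\epsilon>0$. There is $c>0$ with the following property. If a schedule has $K$ pieces and at most $P$ passes, where $1\le P\le m^{(a_+-a_-)/K-\epsilon}$, then (1) holds with $r=m^c\,r_m(\zeta)$ for some $\zeta\in I$ and $\rho\in\mathcal P(\zeta,\gamma)$.

For $K=1$, the proof shows that the schedule fails at one of the two endpoints of $I$.

**Theorem 4** (without averaging)**.** Let $m$ be large.

1) For every $K$, some schedule with $K$ pieces and $O(Km^{\pi_K}\log m)$ passes has, for each $\zeta\in I$, an iterate with expected excess risk $O(r_m(\zeta))$ on $\mathcal P(\zeta,\gamma)$.

2) Fix $\epsilon>0$. There is $c>0$ with the following property. If a schedule has $K\le c\log m$ pieces and at most $m^{\pi_K-\epsilon}$ passes, then for some $\zeta\in I$ and $\rho\in\mathcal P(\zeta,\gamma)$, with probability at least $1-1/m$,
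$$\min_t\mathcal R(\omega_t)\ge c\,m^{c/K}\,r_m(\zeta).$$

In particular, without averaging, the $\Theta(\log m)$ restarts of the doubling schedule are needed for any subpolynomial number of passes.

### 3.5 Discussions

*Upper bounds.* Mücke et al. (2019) prove optimal rates after one tail-averaged pass, with a tuned step-size or batch size. Their parameter choice that is free of $\zeta$ and $\gamma$ takes $m^a$ passes. Li et al. (2026) prove optimal one-pass rates for the last iterate under a fourth-moment condition. They use a power decay whose height is tuned and whose order must grow as $\gamma$ decreases. Our profile $\Phi$ vanishes to infinite order for the same reason. Step-size restarts were popularized by Loshchilov and Hutter (2017).

Running a tuned one-pass method over a dyadic grid also costs $O(\log m)$ passes. Theorem 1 achieves this order along a single trajectory, without averaging or logarithmic loss. The lower bounds are our main contribution, and Remark 1 below shows that such a grid search is itself optimal.

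*Lower bounds.* Ge et al. (2019) show that the last iterate cannot be optimal at all times. Li et al. (2026) prove, in a continuous-time model, a rate barrier for non-increasing profiles that do not depend on the horizon. Both results exploit the noise left by the latest steps, as does our Proposition 3, and both concern the last iterate only. Here the horizon is known, the regularity is unknown, and Theorems 2 and 3 survive averaging. Pillaud-Vivien et al. (2018) show a benefit of multiple passes when $2\zeta+\gamma<1$, which is the complement of our regime. We know of no earlier lower bound on the number of passes needed to adapt to $\zeta$.

For $P=1$, the rate in Theorem 2 resembles the statistical prices of adaptation of Lepski (1990) and Carmon and Hinder (2024). Ours is a computational price, since more passes over the same sample remove it.

*Scope.* The lower bounds are worst-case, with $\rho$ depending on $m$, and are proved for $\gamma<1$. They concern Algorithm 1 with predetermined step-sizes at most one. They do not cover momentum or data-dependent methods such as that of Orabona (2014).

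### 3.6 Proof Sketch

For the upper bounds we follow Lin and Rosasco (2017) and compare SGM with batch gradient descent.

For the lower bounds, a readout multiplies the signal at eigenvalue $u$ by a filter $F(u)$. To be accurate at regularization level $\lambda$, this filter must fall from about one at $u=\lambda$ to about zero somewhat below $\lambda$. Identity (12) shows that it can do so with little noise only if order $m$ draws were made while the clock was near $1/\lambda$. So each scale costs one pass, and $I$ contains order $\log m$ scales. A non-increasing schedule that is slow enough at one scale stays slow at all later ones, which gives the polynomial bounds.

## 4 Preliminary Analysis

### 4.1 Notation

Let $\mathcal T=\mathcal S^*\mathcal S$ and $\mathcal T_{\bf x}=\frac1m\sum_ix_i\otimes x_i$. Put $\mathcal T_\lambda=\mathcal T+\lambda$ and $\mathcal T_{{\bf x},\lambda}=\mathcal T_{\bf x}+\lambda$. Let $\Pi_k^r(u)=\prod_{l=k}^r(1-\eta_lu)$, with empty products equal to one. The batch iterates $\nu_k$ are defined as in Algorithm 1, with the full empirical gradient in place of the mini-batch gradient. Expectation given $\mathbf z$ is denoted by $\mathbb E_{\bf J}$.

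### 4.2 Concentration Inequalities

**Lemma 1.** If $\lambda\ge27\log m/m$, the event $\Omega=\{\mathcal T_\lambda\preceq4\mathcal T_{{\bf x},\lambda}\}$ has probability at least $1-m^{-2}$.

*Proof.* For $\frac9m\log\frac m\delta\le\lambda\le\|\mathcal T\|$, one has $\|\mathcal T_{{\bf x},\lambda}^{-1/2}\mathcal T_\lambda^{1/2}\|\le2$ with probability at least $1-\delta$. This is due to Rudi et al. (2015), and is stated in this form in Lin and Rosasco (2017, Section 5.2). Take $\delta=m^{-2}$. For $\lambda>\|\mathcal T\|$ the claim is trivial. ∎

**Lemma 2.** Let $Z$ be a sum of independent variables with values in $[0,\beta]$. Each of the events $\{Z\ge2\mathbb EZ+\beta x\}$ and $\{Z\le\mathbb EZ/2-\beta x\}$ has probability at most $e^{-x}$.

*Proof.* Use Markov's inequality and $\mathbb Ee^{\pm Z/\beta}\le\exp((e^{\pm1}-1)\mathbb EZ/\beta)$. ∎

### 4.3 A Basic Estimate

Expanding the square gives $\|\omega-\eta(\langle\omega,x\rangle-y)x\|^2\le\|\omega\|^2+\eta y^2$ for $\eta\le1$ and $\|x\|\le1$. By convexity over each batch,
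$$\|\omega_k\|^2\le s_k. \tag{2}$$

## 5 Estimating Bias and Variances

Fix $\zeta>0$, $\gamma\in\,]0,1]$ and $\rho\in\mathcal P(\zeta,\gamma)$. Fix a time $t$ with $S:=s_t\in[1,m/(27\log m)]$, and put
$$\lambda=1/S,\qquad\Delta=\lambda^{2\zeta}+\lambda^{-\gamma}/m,\qquad \bar h=\max_{k\le t}h_k.$$
If $\zeta\ge1/2$, choose $\omega_*=\mathcal T^{\zeta-1/2}v$ with $\|v\|\le1$ and $\mathcal S\omega_*=f_H$. Otherwise let $\omega_*=\mathcal T_\lambda^{-1}\mathcal S^*f_H$. Spectral calculus gives
$$\mathcal R(\omega_*)\le\lambda^{2\zeta},\qquad\|\omega_*\|^2\le\max(1,\lambda^{2\zeta-1}). \tag{3}$$

### 5.1 Bias and Sample Variance

The first bound below is standard (Bauer et al., 2007; Lin et al., 2020). Let $e_k=\frac1m\sum_i(\langle\nu_{k-1},x_i\rangle-f_H(x_i))^2$.

**Lemma 3.** If $S/2\le s_k\le S$, then $\mathbb E\,1_\Omega\|\mathcal T_{{\bf x},\lambda}^{1/2}(\nu_k-\omega_*)\|^2\lesssim\Delta$. Moreover, $\mathbb E\,1_\Omega\sum_{k\le t}\eta_ke_k\lesssim1+S\Delta$.

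*Proof.* Put $g=\frac1m\sum_i(y_i-\langle\omega_*,x_i\rangle)x_i$ and $\Gamma_k(u)=(1-\Pi_1^k(u))/u$. For all $k\le t$,
$$\nu_k-\omega_*=-\Pi_1^k(\mathcal T_{\bf x})\omega_*+\Gamma_k(\mathcal T_{\bf x})g,\qquad0\le\Gamma_k(u)\le\frac2{u+\lambda}. \tag{4}$$
Since $\mathbb Eg=\mathcal S^*(f_H-\mathcal S\omega_*)$, the assumptions and (3) give
$$\mathbb E\|\mathcal T_\lambda^{-1/2}g\|^2\le\lambda^{2\zeta}+(8\lambda^{-\gamma}+2\lambda^{2\zeta-1})/m\lesssim\Delta .$$
Hence $\mathbb E1_\Omega\|\mathcal T_{{\bf x},\lambda}^{1/2}\Gamma_k(\mathcal T_{\bf x})g\|^2\lesssim\Delta$ for all $k\le t$.

Now let $s_k\ge S/2$, so that $(u+\lambda)^\beta\Pi_1^k(u)\le C_\beta\lambda^\beta$. We bound $X=\|\mathcal T_{{\bf x},\lambda}^{1/2}\Pi_1^k(\mathcal T_{\bf x})\omega_*\|^2$ according to the value of $r=\zeta-1/2$.

- If $r<0$, then $X\lesssim\lambda\|\omega_*\|^2\le\lambda^{2\zeta}$.
- If $0\le r\le1/2$, operator monotonicity gives $\|\mathcal T_{{\bf x},\lambda}^{-r}\mathcal T^r\|\le2$ on $\Omega$, so $X\lesssim\lambda^{2\zeta}$.
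- If $r>1/2$, then $X\lesssim\lambda^{2\zeta}+\lambda\|\mathcal T^r-\mathcal T_{\bf x}^r\|^2$.

In the last case we use $\mathbb E\|\mathcal T-\mathcal T_{\bf x}\|_{HS}^2\le1/m$. For $r\ge1$, the Lipschitz bound $\|\mathcal T^r-\mathcal T_{\bf x}^r\|_{HS}\le r\|\mathcal T-\mathcal T_{\bf x}\|_{HS}$ suffices. For $r<1$, we have $\|\mathcal T^r-\mathcal T_{\bf x}^r\|\le\|\mathcal T-\mathcal T_{\bf x}\|^r$ (Bhatia, 1997, Theorem X.1.1). Since $2\zeta(1-r)\le1$,
$$\lambda m^{-r}\le(\lambda^{2\zeta})^{1-r}m^{-r}\le\lambda^{2\zeta}+1/m.$$
This proves the first claim.

The second follows from (3), (4) and the telescoping bound $\sum_k\eta_ku\,\Pi_1^{k-1}(u)^2\le1$. ∎

### 5.2 Computational Variance

Let $w$ be a probability vector supported on $\{r:S/2\le s_r\le S\}$. Suppose that numbers $\mu_k\ge\lambda/2$ satisfy
$$A_k(u):=\sum_{r=k}^tw_r\Pi_{k+1}^r(u)\le\frac{5\mu_k}{u+\mu_k},\qquad u\in[0,1],\ k\le t. \tag{5}$$
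We need two cases.

- For the *last iterate*, $A_k(u)\le e^{-(s_t-s_k)u}$, so $\mu_k=1/(1+s_t-s_k)$ works.
- For the *tail average*, let $S\ge4$ and take $w_r$ proportional to $\eta_{r+1}$ on $\{r<t:s_r\ge S/2\}$. These step-sizes sum to at least $S/4$. Hence $A_k(u)\le\min(1,4\lambda/u)$, and $\mu_k=\lambda$ works.

The covariance induction in the next proof is in the manner of Bach and Moulines (2013).

**Lemma 4.** Given $\mathbf z$, there are $v_k\ge0$ with $\sum_{k\le t}\eta_kv_k\le\sum_{k\le t}\eta_ke_k$ such that
$$\mathbb E_{\bf J}\Big\|\mathcal T_{{\bf x},\lambda}^{1/2}\sum_rw_r(\omega_r-\nu_r)\Big\|^2\lesssim\sum_{k\le t}\eta_kh_k\Big[\mu_k^2\operatorname{tr}\big(\mathcal T_{\bf x}(\mathcal T_{\bf x}+\mu_k)^{-1}\big)+\mu_k(v_k+e_k)\Big].$$
If $\bar h\le\log^{-2}m$ and $m$ is large, then $v_k+e_k\le8$.

*Proof.* Let $\hat{\mathcal T}_k$ be the mean of $x_j\otimes x_j$ over batch $k$. Let $\xi_k'$ and $\xi_k''$ be the centred batch means of $(y_j-f_H(x_j))x_j$ and $(f_H(x_j)-\langle\nu_{k-1},x_j\rangle)x_j$. Then $\omega_k-\nu_k=U_k'+U_k''$, where each part solves
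$$U_k=(I-\eta_k\hat{\mathcal T}_k)U_{k-1}+\eta_k\xi_k,\qquad U_0=0.$$
The vector $U_{k-1}$ is centred and independent of batch $k$, so cross terms vanish in second moments. Also $\mathbb E_{\bf J}(I-\eta_k\hat{\mathcal T}_k)^2\preceq I-\eta_k\mathcal T_{\bf x}$.

Since $\mathbb E_{\bf J}\,\xi_k'\otimes\xi_k'\preceq4\mathcal T_{\bf x}/b_k$, induction gives
$$\mathbb E_{\bf J}\,U_k'\otimes U_k'\preceq4(I-\eta_k\mathcal T_{\bf x})+4\eta_k^2\mathcal T_{\bf x}\preceq4I .$$
With $v_k=\mathbb E_{\bf J}\|\mathcal T_{\bf x}^{1/2}U_{k-1}''\|^2$, we also have
$$\mathbb E_{\bf J}\|U_k''\|^2\le\mathbb E_{\bf J}\|U_{k-1}''\|^2-\eta_kv_k+\eta_kh_ke_k.$$
Summing gives $\sum\eta_kv_k\le\sum\eta_ke_k$.

For each part write $U_r=\sum_{k\le r}\eta_k\Pi_{k+1}^r(\mathcal T_{\bf x})M_k$, with martingale differences $M_k=(\mathcal T_{\bf x}-\hat{\mathcal T}_k)U_{k-1}+\xi_k$. By the above,
$$\mathbb E_{\bf J}\,M_k'\otimes M_k'\preceq8\mathcal T_{\bf x}/b_k,\qquad\mathbb E_{\bf J}\|M_k''\|^2\le(v_k+e_k)/b_k.$$
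The main inequality now follows from $\sum_rw_rU_r=\sum_k\eta_kA_k(\mathcal T_{\bf x})M_k$ and $(u+\lambda)A_k(u)^2\le50\mu_k^2/(u+\mu_k)$.

The fitted values of $\nu_{k-1}$ are the image of $(y_i)_i$ under a contraction, so $e_k\le4$. The martingale expansion also gives
$$v_{r+1}\le C\sum_{k\le r}\frac{\eta_kh_k(v_k+4)}{1+s_r-s_k}\le C\bar h\log m\,\big(4+\max_{k\le r}v_k\big).$$
Under the stated condition, $v_k\le4$ follows by induction. ∎

**Proposition 1.** Under (5), both $\mathbb E\mathcal R(\omega^w)$ and $\lambda\,\mathbb E\|\omega^w-\omega_*\|^2$ are at most a constant times
$$\Delta+\sum_{k\le t}\eta_kh_k\mu_k^{2-\gamma}+(1+S\Delta)\max_{k\le t}h_k\mu_k. \tag{6}$$
If $\bar h\le\log^{-2}m$ and $m$ is large, then also $\mathbb E\mathcal R(\omega_t)\lesssim\Delta+\bar h\log m$.

*Proof.* By (3), it suffices to bound $\mathbb E\|\mathcal T_\lambda^{1/2}(\omega^w-\omega_*)\|^2$. The complement of $\Omega$ contributes $O(1/m)$, by (2) and Lemma 1. On $\Omega$, replace $\mathcal T_\lambda$ by $4\mathcal T_{{\bf x},\lambda}$ and apply Lemmas 3 and 4. Concavity of the trace function gives $\mathbb E\operatorname{tr}(\mathcal T_{\bf x}(\mathcal T_{\bf x}+\mu)^{-1})\le\mu^{-\gamma}$, and (6) follows. For the last claim, use $v_k+e_k\le8$, $\mu_k^{2-\gamma}\le\mu_k$ and $\sum_k\eta_k\mu_k\lesssim\log m$. ∎

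## 6 Estimating the Cost of One Scale

Throughout this section, $N\le m^2$ and $m$ is large.

### 6.1 Orthogonal Designs

Our distributions consist of finitely many *cells*. A cell has a probability $p$, an eigenvalue $u\le p$ and a signal $\theta\in[0,1/2]$. On that cell,
$$x=\sqrt{u/p}\;\mathbf e,\qquad y=\theta+\sigma/2,$$
where $\sigma$ is a uniform sign. The unit vectors $\mathbf e$ of different cells are orthogonal. Any remaining mass sits at $(0,0)$.

The indicator of a cell is an eigenfunction of $\mathcal L$ with eigenvalue $u$, and $f_H=\theta$ on the cell. Since $u/(u+\lambda)\le(u/\lambda)^\gamma$, the distribution lies in $\mathcal P(\zeta,\gamma)$ provided that
$$\sum_{\rm cells}u^\gamma\le1,\qquad\sum_{\rm cells}p\,\theta^2u^{-2\zeta}\le1. \tag{7}$$
If $E$ denotes the error $\langle\omega^w,x\rangle-\theta$ on a cell, then $\mathcal R(\omega^w)=\sum_{\rm cells}pE^2$.

Fix a cell. Let $\hat m$ be the number of sample points in it, and $\hat b_t$ the number of draws from it at step $t$. Define
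$$\hat\eta_t=h_t\hat b_t/p,\qquad\hat s_t=\sum_{k\le t}\hat\eta_k,\qquad Q_t(u)=\prod_{k\le t}(1-\hat\eta_ku).$$
Note that $\hat\eta_t\le1/p$. Step $t$ multiplies the prediction on the cell by $1-\hat\eta_tu$, and adds $h_tu/p$ times each label drawn from the cell. So each label drawn at step $t$ enters the readout with coefficient
$$\phi_t(u)=\frac{h_tu}p\sum_{r\ge t}w_r\prod_{k=t+1}^r(1-\hat\eta_ku).$$
We define the polynomials
$$F(u)=\sum_t\hat b_t\phi_t(u)=\sum_rw_r(1-Q_r(u)),\qquad V(u)=\sum_t\hat b_t\phi_t(u)^2 .$$
Let $\mathcal F$ record the cell of every sample point and of every draw. All these polynomials are $\mathcal F$-measurable.

**Lemma 5.** Given $\mathcal F$, the errors of different cells are independent. If $\hat m\ge2$, then
$$R:=\mathbb E[E^2|\mathcal F]\ge(1-F(u))^2\theta^2+\frac{V(u)}8+\frac{F(u)^2}{4\hat m}, \tag{8}$$
and $\mathbb P\{E^2\ge R/2\mid\mathcal F\}\ge c$ for an absolute constant $c$.

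*Proof.* Given $\mathcal F$, the signs of the sample points are independent, and the draws are independent and uniform within their cells. This gives the independence of the errors.

List the draws from the cell as $j_i$, with coefficients $\alpha_i$. Then $E=(F-1)\theta+\frac12\sum_i\alpha_i\sigma_{j_i}$. Distinct draws satisfy $\mathbb E[\sigma_{j_i}\sigma_{j_{i'}}|\mathcal F]=1/\hat m$. Hence
$$R=(1-F)^2\theta^2+\tfrac14\big[(1-1/\hat m)V+F^2/\hat m\big],$$
which implies (8).

Let $\bar\sigma$ be the mean sign of the sample points in the cell, and write
$$\sum_i\alpha_i\sigma_{j_i}=F\bar\sigma+\sum_i\alpha_i(\sigma_{j_i}-\bar\sigma).$$
The first term has fourth moment at most $3F^4/\hat m^2$. Given the signs, the second is a sum of independent centred terms bounded by $2|\alpha_i|$, so its fourth moment is at most $48V^2$. Thus $\mathbb E[E^4|\mathcal F]\le CR^2$, and the Paley–Zygmund inequality applies. ∎

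Call a cell *regular* if $mp/3\le\hat m\le3mp$ and
$$s_t/6-p^{-1}\log^2m\le\hat s_t\le6s_t+p^{-1}\log^2m\qquad\text{for all }t. \tag{9}$$

**Lemma 6.** If every cell has $mp\ge6\log^2m$, then all cells are regular with probability $1-o(1/m)$.

*Proof.* Apply Lemma 2 with $x=\log^2m$, first to $\hat m$ and then, given the sample, to $\hat s_t$. Each draw contributes at most $1/p$ to $\hat s_t$. Take a union bound over at most $m$ cells and $m^2$ times. ∎

### 6.2 An Inequality for All Readouts

The next lemma is deterministic and holds for every $w\in\mathbb R^T$.

**Lemma 7.** Let $q\ge1$ and $L\ge q+1$ be integers, let $0<\lambda\le p$, and put $u_l=2^{-l}\lambda$. Define
$$\hat B_l=\sum_t\hat b_t\,\chi(u_l\hat s_{t-1}),\qquad\chi(x)=x^{2q}\exp(-2^{-q}x). \tag{10}$$
Then
$$1\le C_q\max_{0\le l\le q}|1-F(u_l)|+|F(u_L)|+C_q\sum_{l=0}^L\big(V(u_l)\hat B_l\big)^{1/2}. \tag{11}$$

*Proof.* Replacing one factor at a time gives
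$$Q_r(v)-Q_r(u)=(u-v)\sum_{t\le r}\hat\eta_tQ_{t-1}(v)\prod_{k=t+1}^r(1-\hat\eta_ku).$$
Multiply by $w_r$ and sum over $r$. With square brackets denoting divided differences, we obtain
$$u\,F[u,v]=\sum_t\hat b_t\,\phi_t(u)\,Q_{t-1}(v). \tag{12}$$

Put $d_{j,l}=u_l^jF[u_l,\dots,u_{l+j}]$. In (12) set $u=u_l$, and take the divided difference in $v$ at the nodes $u_{l+1},\dots,u_{l+q+1}$. This gives
$$d_{q+1,l}=\sum_t\hat b_t\,\phi_t(u_l)\;u_l^q\,Q_{t-1}[u_{l+1},\dots,u_{l+q+1}].$$
For $0\le v\le\lambda$ we have $0\le\hat\eta_kv\le1$. Differentiating the product $q$ times therefore yields
$$|Q_{t-1}^{(q)}(v)|\le\hat s_{t-1}^{\,q}\exp(q-v\hat s_{t-1}).$$
All the nodes are at least $2^{-q-1}u_l$. The mean value theorem for divided differences and the Cauchy–Schwarz inequality give
$$|d_{q+1,l}|\le C_q\big(V(u_l)\hat B_l\big)^{1/2}. \tag{13}$$

It remains to pass from high-order differences to first differences. The recursion for divided differences reads
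$$2^jd_{j,l+1}=d_{j,l}-(1-2^{-j-1})\,d_{j+1,l}.$$
Put $\Sigma_j=\sum_{l=0}^{L-j}|d_{j,l}|$. For $1\le j\le q$, the recursion gives $\Sigma_j\le|d_{j,0}|+\frac12(\Sigma_j+\Sigma_{j+1})$. Hence
$$\Sigma_1\le2\sum_{j=1}^q|d_{j,0}|+\Sigma_{q+1}.$$
Differences of positive order annihilate constants, so $|d_{j,0}|\le C_q\max_{l\le q}|1-F(u_l)|$ for $1\le j\le q$. Finally, $d_{1,l}=2(F(u_l)-F(u_{l+1}))$, so
$$1\le|1-F(u_0)|+\Sigma_1/2+|F(u_L)|.$$
Together with (13), this proves (11). ∎

### 6.3 Bounding the Risk of All Readouts

For $\epsilon>0$, we count the draws made near clock value $1/\lambda$ by
$$B_\epsilon(\lambda)=\sum_{t:\ m^{-\epsilon}\le\lambda s_{t-1}\le m^\epsilon}b_t\,\psi(\lambda s_{t-1}),\qquad\psi(x)=\min(x,1/x)^{\gamma/2}.$$

**Proposition 2.** For $\epsilon>0$ and $\Lambda\ge1$, there are $\epsilon'\in\,]0,\epsilon]$ and $c>0$ with the following property. Let $\zeta\in I$, $m^{1-\epsilon'}\le n\le m$ and $\lambda=n^{-a(\zeta)}$. If $B_\epsilon(\lambda)\le\Lambda n$, then some $\rho\in\mathcal P(\zeta,\gamma)$ satisfies (1) with $r=c\lambda^{2\zeta}$.

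*Proof.* Since $B_\epsilon$ increases with $\epsilon$, we may assume $\epsilon\le(1-\gamma)a_-/4$.

*Step 1: the distribution.* Let $q=\lceil1/\epsilon\rceil$, and let $L$ be the least integer with $L\ge q+1$ and $2^{L\gamma/2}\ge m/n$. For a small constant $c_0\le1$, put
$$D_l=\lceil2^{l\gamma/2}\rceil,\quad D=\sum_{l=0}^LD_l,\quad G=\lfloor c_0\lambda^{-\gamma}\rfloor,\quad p=\frac1{GD},\quad\theta^2=\frac1{np}.$$
Take $G$ groups of $D$ cells, every cell having probability $p$. In each group, $D_l$ cells have *level* $l$, for $0\le l\le L$. A cell of level $l$ has eigenvalue $u_l=2^{-l}\lambda$. Its signal is $\theta$ if $l\le q$, and zero otherwise.

We have $D\lesssim m^{\epsilon'}$, $2^L\lesssim m^{2\epsilon'/\gamma}$ and $n=\lambda^{-2\zeta-\gamma}$. So, for $\epsilon'$ small enough and some $c'>0$,
$$\lambda/p\le m^{-2\epsilon},\qquad2^L\le m^{\epsilon/2},\qquad np\ge m^{c'},\qquad G/D\ge m^{c'}. \tag{14}$$
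In particular $u_l\le p$ and $\theta\le1/2$. The two sums in (7) are at most $CG\lambda^\gamma$ and $CG\lambda^{-2\zeta}/n$. Both are at most $Cc_0$, so $\rho\in\mathcal P(\zeta,\gamma)$ for $c_0$ small.

*Step 2: each cell receives few useful draws.* Call the steps appearing in $B_\epsilon(\lambda)$ the *window*. By Lemmas 2 and 6, with probability $1-o(1/m)$ every cell is regular and satisfies
$$\sum_{t\in\rm window}\hat b_t\psi(\lambda s_{t-1})\le6pB_\epsilon(\lambda)+\log^2m\lesssim np.$$
Denote this event by $\mathcal A$. It does not depend on $w$. We claim that on $\mathcal A$ every cell satisfies
$$\sum_{l=0}^L\hat B_l/D_l\lesssim np. \tag{15}$$

By (10), the left side is at most $\sum_t\hat b_t\Psi(\lambda\hat s_{t-1})$, where $\Psi(x)=\sum_{l=0}^L2^{-l\gamma/2}\chi(2^{-l}x)$. Clearly $\Psi(x)\lesssim x^{2q}$. Also $\Psi(x)\lesssim x^{-\gamma/2}$, because $\sum_{l\in\mathbb Z}(2^{-l}x)^{\gamma/2}\chi(2^{-l}x)$ is bounded uniformly in $x$. Thus $\Psi\lesssim\psi$. We now use (9) and (14) in three ranges.

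- Before the window, $\lambda\hat s_{t-1}\le7m^{-\epsilon}$, so $\Psi\lesssim m^{-2q\epsilon}\le m^{-2}$.
- After the window, $2^{-L}\lambda\hat s_{t-1}\ge m^{\epsilon/2}/7$, so $\Psi\lesssim m^{-2}$ by the decay of $\chi$.
- In the window, $s_{t-1}/7\le\hat s_{t-1}\le7s_{t-1}$, so $\Psi\lesssim\psi(\lambda s_{t-1})$.

Since $N\le m^2$, this proves (15).

*Step 3: no cell can be accurate at all levels.* All cells have the same probability $p$. Hence $F$ and $V$ are determined by $w$ and the counts $(\hat b_t)$, whatever the level of the cell. Fix a cell on $\mathcal A$, and let $R_l$ be the mean square error of Lemma 5 that its counts would produce at level $l$. We claim that
$$\vartheta:=\sum_{l=0}^LD_l\min(R_l/\theta^2,1)\ge c. \tag{16}$$
Suppose $\vartheta<1$. Then no truncation is active, so $\sum_lD_lR_l=\vartheta\theta^2$. By (8), regularity and $D_L\ge m/n$,
$$\max_{l\le q}|1-F(u_l)|^2\le\vartheta,\qquad F(u_L)^2\le\frac{12mp\,\vartheta\theta^2}{D_L}\le12\vartheta,\qquad\sum_lD_lV(u_l)\le\frac{8\vartheta}{np}.$$
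Insert these into (11), and bound its last sum by Cauchy–Schwarz and (15). This gives $1\le C\sqrt\vartheta$, proving (16).

*Step 4: symmetrization.* We generate the experiment in two stages. First assign each sample point to one of $GD$ anonymous cells, arranged in $G$ groups, and make the draws. Then match the anonymous cells to the actual cells by an independent uniform permutation in each group. Because all cells are equally likely, the law of the experiment is unchanged.

Let $\mathcal F_0$ record the anonymous cells of the sample points and draws. The event $\mathcal A$ is $\mathcal F_0$-measurable. Given $\mathcal F_0$, the groups are independent, and each anonymous cell gets level $l$ with probability $D_l/D$.

Fix $w$. For a group $g$, let $Z_g\in[0,D]$ be the sum of $\min(E^2/\theta^2,1)$ over its cells. On $\mathcal A$, Lemma 5 and (16) give
$$\mathbb E[Z_g|\mathcal F_0]\ge c\sum_{\text{cells of }g}\ \sum_l\frac{D_l}D\min(R_l/\theta^2,1)\ge c.$$
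By Lemma 2, $\sum_gZ_g\ge cG$ except with conditional probability $\exp(-cG/D)$. When this holds,
$$\mathcal R(\omega^w)\ge p\theta^2\sum_gZ_g\ge cG/n\ge c\lambda^{2\zeta}.$$
Since $G/D\ge m^{c'}$, a union bound over $\exp(m^{c'/2})$ readouts completes the proof. ∎

### 6.4 Bounding the Risk of All Iterates

**Proposition 3.** Fix $0<\epsilon\le\min(a_-/4,1-a_+)$. Let $\zeta\in I$, $S=m^{a(\zeta)}$ and $1\le W\le m^\epsilon$. Suppose that $h_t\ge m^{2\epsilon}r_m(\zeta)$ whenever $S/W\le s_t\le SW$. Then for some $\rho\in\mathcal P(\zeta,\gamma)$, with probability at least $1-1/m$,
$$\min_t\mathcal R(\omega_t)\ge cW^cr_m(\zeta).$$

*Proof.* Use three blocks of cells, with eigenvalues
$$u_1=\frac W{500S},\qquad u_2=\frac1{WS},\qquad u_3=m^{-\epsilon}.$$
Block $i$ has $\lfloor u_i^{-\gamma}/3\rfloor$ cells of probability $p_i=u_i^\gamma$. The signal is $u_1^\zeta/2$ in block 1 and zero elsewhere. Then (7) holds and Lemma 6 applies. Each block has mass at least $1/4$ and at least $m^c$ cells. Also $u_ip_i^{-1}\log^2m=o(1)$.

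Assume that all cells are regular, and consider the readout $\omega_t$. Here $F=1-Q_t$. We apply (8) and (9) in three cases.

If $s_t\le40S/W$, then in block 1 we have $Q_t(u_1)\ge1-u_1\hat s_t\ge1/2$. So $R\gtrsim u_1^{2\zeta}\gtrsim W^{2\zeta}r_m(\zeta)$.

If $s_t\ge SW$, then in block 2 we have $F(u_2)\ge1-e^{-1/7}$. So $R\gtrsim1/(mp_2)=W^\gamma r_m(\zeta)$.

Otherwise, let $t_0$ be the last time with $s_{t_0}<S/W$. In block 3 we have $u_3(\hat s_t-\hat s_{t_0})\ge1$. Using $x\ge\frac12(1-(1-x)^2)$ and telescoping,
$$V(u_3)\ge\sum_{k=t_0+1}^t\frac{h_ku_3}{p_3}\,\hat\eta_ku_3\prod_{l=k+1}^t(1-\hat\eta_lu_3)^2\ge\frac{u_3}{4p_3}\min_{t_0<k\le t}h_k\ge\frac{m^\epsilon r_m(\zeta)}4 .$$

In each case, all cells of one block have $R\ge cW^cr_m(\zeta)$. By Lemmas 5 and 2, a constant fraction of them have $E^2\ge R/2$, except with conditional probability $\exp(-cm^c)$. A union bound over $t\le m^2$ finishes the proof. ∎

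## 7 Deriving Bounds on the Number of Passes

### 7.1 Arbitrary Schedules

*Proof of Theorem 1.* The function $\Phi$ is convex on $[0,1]$, and $\Phi'=\frac12\Phi\log^2(e^2/\Phi)\le2$. So each cycle is one piece with step-sizes at most one. After cycle $k$ the clock is $S=2^k-1$.

Let $\tau_l=S-s_l$. We claim that every step $l$ up to the end of cycle $k$ satisfies
$$h_l\le\frac{1+\tau_l}{2n}\log^2\frac{e^22^k}{1+\tau_l}. \tag{17}$$
In cycle $k$, the step with index $i$ has $\tau_l+\eta_l=2^{k-1}\Phi(i/T_k)$, and convexity gives $h_l\le2^{k-1}\Phi'(i/T_k)/n$. Then (17) follows because $x\log^2(e^22^k/x)$ increases on $]0,2^k]$. In earlier cycles, $h_l\le2^{k-1}/n$ and $\tau_l\ge2^{k-1}$, which also gives (17).

Apply (6) with $\mu_l=1/(1+\tau_l)$. The intervals $[\tau_l,\tau_l+\eta_l]$ tile $[0,S]$ and have length at most one. Therefore
$$\sum_l\eta_lh_l\mu_l^{2-\gamma}\le\frac1{2n}\int_0^{2^k}x^{\gamma-1}\log^2\frac{e^22^k}x\,dx\lesssim\frac{2^{\gamma k}}n .$$
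Also $\max_lh_l\mu_l\lesssim k^2/n$. Since $k^2\lesssim2^{\gamma k}$ and $k^2S\le n$, the last term of (6) is $O(2^{\gamma k}/n+\Delta)$. Finally, $\Delta\lesssim2^{-2\zeta k}+2^{\gamma k}/n$. ∎

*Proof of Theorem 2.* Put $n=Pm/\log m$ and $\lambda(\zeta)=n^{-a(\zeta)}$. Then
$$\frac{d}{d\zeta}\log\lambda=2a^2\log n\ge a_-^2\log m,\qquad\int_0^\infty\psi(x)\,\frac{dx}x=\frac4\gamma.$$
It follows that
$$\int_IB_1(\lambda(\zeta))\,d\zeta\le\frac{4N}{\gamma a_-^2\log m}\le\frac{4n}{\gamma a_-^2}.$$
Let $\Lambda=1+4/(\gamma a_-^2\delta)$. By Markov's inequality, $B_1(\lambda(\zeta))\le\Lambda n$ outside a set of measure at most $\delta$. Apply Proposition 2. ∎

**Remark 1.** Theorem 2 also holds when the $Pm$ draws are divided among several runs started from zero, and readouts combine iterates of all the runs. Let $s_{t-1}$, $\hat s_{t-1}$, $Q_{t-1}$ and $\phi_t$ refer to the run containing step $t$. Then $F$, $V$ and both sides of (12) are sums over the runs, and the proof is otherwise unchanged.

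### 7.2 Piecewise Monotone Schedules

We use two increasing grids from $a_-$ to $a_+$, indexed by $i=0,\dots,K$:
$$\bar a_i=a_-+\frac iK(a_+-a_-),\qquad\text{and}\qquad a_0=a_-,\quad a_{i+1}=\pi_K+\gamma a_i .$$
The definition of $\pi_K$ ensures that $a_K=a_+$.

*Proof of Theorem 3.* 1) Take $b_t=1$. For $i=0,\dots,K-1$, use the step-size $m^{\bar a_i-1}$ until the clock reaches $m^{\bar a_{i+1}}$. Each piece costs $O(m^{(a_+-a_-)/K})$ passes. Given $\zeta$, stop when the clock first reaches $m^a$, and take the tail average. Then $\bar h\le S/m$, so (6) with $\mu_k=\lambda$ is $O(\Delta)=O(r_m(\zeta))$.

2) Let $\epsilon_1=\epsilon/10$. Take $\epsilon'$ from Proposition 2 for $\epsilon_1$ and $\Lambda=1$, and put $n=m^{1-\epsilon'}$. If $B_{\epsilon_1}(n^{-\bar a_i})\le n$ for some $i$, that proposition gives the claim for the $\zeta$ with $a(\zeta)=\bar a_i$.

Suppose instead that $B_{\epsilon_1}(n^{-\bar a_i})>n$ for all $i$, and put $\beta_i=(1-\epsilon')\bar a_i$. The steps with $s_{t-1}\in[m^{\beta_i-\epsilon_1},m^{\beta_i+\epsilon_1}]$ make more than $n$ draws, while their step-sizes sum to at most $2m^{\beta_i+\epsilon_1}$. So one of them, $t_i$, satisfies
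$$h_{t_i}\le2m^{\beta_i+2\epsilon_1-1}.$$
Since $P\ge1$, we have $\beta_{i+1}-\beta_i\ge(a_+-a_-)/K-\epsilon_1\ge9\epsilon_1$. Hence $t_0<\dots<t_K$, and some consecutive pair $t_i,t_{i+1}$ lies in one piece. Between these steps $h_t\le h_{t_i}$, and the clock advances by at least $m^{\beta_{i+1}-\epsilon_1}/2$. As $b_t=\eta_t/h_t$,
$$N/m\ge\tfrac14m^{(a_+-a_-)/K-4\epsilon_1}.$$
This contradicts the bound on $P$. ∎

*Proof of Theorem 4.* 1) Take $b_t=1$. For $i=0,\dots,K-1$, use the step-size $m^{\gamma a_i-1}/\log m$ until the clock reaches $m^{a_{i+1}}$. Each piece costs $O(m^{\pi_K}\log m)$ passes. When the clock first reaches $m^a$, we have $\bar h\log m\le r_m(\zeta)$. The last claim of Proposition 1 applies.

2) Let
$$\epsilon_1=\min\Big(\frac\epsilon{10},\frac{a_-}4,1-a_+,\frac{a_+-a_-}3\Big),\qquad W=m^{\epsilon_1/K}.$$
For $c$ small, $K\le c\log m$ implies $W\ge2$. Put $\kappa=3\epsilon_1/(a_+-a_-)$ and $\beta_i=(1-\kappa)a_i+\kappa\bar a_i\in[a_-,a_+]$. Then $|\beta_i-a_i|\le3\epsilon_1$, and
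$$m^{\beta_{i+1}}\ge W^3m^{\beta_i},\qquad\beta_{i+1}-\gamma\beta_i\ge\pi_K-6\epsilon_1 .$$

If Proposition 3 applies with $\epsilon_1$ and $a(\zeta)=\beta_i$ for some $i$, we are done. Otherwise there are steps $t_0<\dots<t_K$ with
$$m^{\beta_i}/W\le s_{t_i}\le m^{\beta_i}W,\qquad h_{t_i}<m^{\gamma\beta_i-1+2\epsilon_1}.$$
Some consecutive pair $t_i,t_{i+1}$ lies in one piece, and the clock advances by at least $m^{\beta_{i+1}}/(2W)$ between them. Hence $N/m\ge\frac12m^{\pi_K-9\epsilon_1}$, which contradicts the bound on the number of passes. ∎

## Appendix A. Choosing the Pass by Hold-out

Let $\gamma\in\,]0,1]$, $2\zeta+\gamma>1$, $n=m$ and $m$ large. Let $\mathcal E'$ be the empirical square loss on an independent sample of size $m$. Choose $\hat k$ to minimize $\mathcal E'(\tilde\omega_k)+\operatorname{pen}_k$, where
$$\operatorname{pen}_k=(1+\|\tilde\omega_k\|^2)\,\frac{\log^2m}m .$$
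We show that $\mathbb E\mathcal R(\tilde\omega_{\hat k})\lesssim r_m(\zeta)$.

The loss difference between $\omega$ and $f_H$ has mean $\mathcal R(\omega)$. It is bounded by $(3+\|\omega\|)^2$, and its second moment is at most $(3+\|\omega\|)^2\mathcal R(\omega)$. By Bernstein's inequality, with probability at least $1-m^{-2}$, for all $k$,
$$|\mathcal E'(\tilde\omega_k)-\mathcal E'(f_H)-\mathcal R(\tilde\omega_k)|\le\mathcal R(\tilde\omega_k)/2+\operatorname{pen}_k.$$
On this event, $\mathcal R(\tilde\omega_{\hat k})\le3\mathcal R(\tilde\omega_k)+4\operatorname{pen}_k$ for every $k$. The complement contributes $O(1/m)$ to the expectation, by (2).

Take $k=\lceil a\log_2m\rceil$. The proof of Theorem 1 bounds (6) by $O(\Delta)$. Proposition 1 and (3) then give $\mathbb E\mathcal R(\tilde\omega_k)\lesssim\Delta$ and $\mathbb E\|\tilde\omega_k\|^2\lesssim1+S\Delta$. Hence $\mathbb E\operatorname{pen}_k\lesssim\Delta\lesssim r_m(\zeta)$, as required.
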